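# Myopic Newsvendor Pricing with Nearest-Neighbor Weights Can Be Minimax Optimal, Even on Censored Sales

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a price-setting newsvendor who repeatedly solves a sample-weighted approximate model and adds the outcomes to the data. Myopic policies are known to suffer from incomplete learning, and from shrinking orders when sales are mistaken for demand. We show that the decision-dependent effect can remove both failures. Our seller tries a fixed number of starting prices and afterwards only maximizes the nearest-neighbor estimate of current profit. The refitting interval, the price grid and a partition of the $d$ features are tuned to the horizon $T$. Suppose that demand is bounded, that its quantiles are Lipschitz in the features and smooth and nonincreasing in price, and that the optimum is interior and profitable. Then the regret is $\tilde O(T^{(2d+3)/(2d+5)})$, which is minimax optimal up to logarithms. Profit need not be unimodal. The same bound holds when sales are used in place of demand, provided that the lost-sales elasticity exceeds $1/2$ near the optimum. The constant $1/2$ is sharp: if the elasticity at a unique optimum is smaller, the regret is linear on some price range.

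## 1. Introduction

A common data-driven approach to newsvendor pricing assigns weights to past demands according to their similarity to the current price and features. The seller then maximizes the weighted profit (Bertsimas and Kallus 2020). Liu and Zhang (2023) study this model on a fixed i.i.d. sample and identify a defect. If the weights are held fixed, the price derivative ignores the response of demand, so it does not converge to the true derivative.

One of their motivating applications is the pricing of a new product. There the data are soon produced by the model's own recommendations, and two further failures are to be expected. The seller may settle on a wrong price and never obtain the evidence against it. If lost sales are unobserved, low orders also produce low sales, which justify low orders. Policies with optimal nonparametric guarantees therefore experiment deliberately.

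We ask whether the weighted model can learn the optimum without such experiments. It can, and the reason is the defect just described. The model values an untried price by the demand at the nearest tried price. Just above a tried price, it therefore sees a higher margin and no loss of demand. This error acts as an exploration bonus, proportional to the length of the unexplored price interval. The borrowed demand also raises the order, which counteracts censoring.

### 1.1 Model and Approach Overview

We consider one product. The feature space is divided into cells. In each cell the seller first tries $M+1$ equally spaced prices with full stock, where $M$ does not depend on $T$. After that, the seller refits the nearest-neighbor model every $k$ observations and implements its solution. There are no confidence bounds, randomization or corrections for censoring.

Our contributions are the following.

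1. **Optimal regret.** Let demand quantiles be Lipschitz and nonincreasing in price. Suppose that the optimum is profitable, lies below the price cap, and has a peak of order $\alpha\in[1,2]$. Under a *halfway condition*, the regret is $\tilde O(T^{1-1/(d+2+1/\alpha)})$ (Theorem 1). No policy has a better worst-case exponent under these assumptions (Theorem 2).

2. **Censored sales.** The same bound holds when sales are treated as demand, if the lost-sales elasticity exceeds $1/2$ on a region just below the optimum (Theorem 1).

3. **Scope.** For smooth demand with an interior profitable optimum, the halfway condition holds with a constant $M$. The elasticity condition then also holds, for a large enough constant $M$, under the usual failure-rate assumptions. For additive demand with a convex mean, the halfway condition needs only two starting prices (Proposition 1).

4. **Sharpness.** If either condition is strictly reversed at a unique optimum, the regret is linear on some price range. A bounded refitting interval can also give linear regret (Theorem 3).

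Section 2 describes the model and the policy. Section 3 states the regret bounds, Section 4 examines the conditions, and Section 5 concludes. All proofs are in the E-Companion.

### 1.2 Relevant Literature

*Decision-dependent models.* Bertsimas and Kallus (2020) and Liu and Zhang (2023) take the sample as exogenous. Perdomo et al. (2020) study retraining on the most recently induced distribution, which leads to stable points that are generally not optimal. Our seller keeps the whole history and competes with the global optimum.

*Myopic learning.* Incomplete learning is documented by Lai and Robbins (1982), den Boer and Zwart (2014), and Keskin and Zeevi (2018). Slivkins et al. (2025) characterize it for structured bandits. Cooper et al. (2006) analyze a related spiral-down effect in revenue management. In parametric models, myopic policies can succeed when inventory levels or covariates supply the variation (den Boer and Zwart 2015, Bastani et al. 2021). We need no such variation.

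Closest to our argument are Bayati et al. (2020) and Jedor et al. (2021). They observe that, among many good arms, one is likely never to be seriously underestimated. We use this idea. Their policies begin by pulling every arm of a set that grows with the horizon, whereas our model generates the arms itself. It does so by a bisection that resembles optimistic optimization (Munos 2011), although no bonus is specified.

*Nonparametric pricing and inventory learning.* Chen et al. (2024) obtain the optimal rate $\tilde\Theta(T^{3/5})$ for smooth nonconcave profit with censored demand. With Lipschitz dependence on features, Han et al. (2026) obtain $\tilde\Theta(T^{(d+2)/(d+3)})$ for Lipschitz profit and $\tilde\Theta(T^{(2d+3)/(2d+5)})$ for twice-smooth profit. Both use purpose-built exploration, and their assumptions differ from ours. The exponents are therefore not new. What is new, to our knowledge, is that a myopic seller attains them.

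The lost-sales elasticity is due to Kocabıyıkoğlu and Popescu (2011). The value $1/2$ appears in their work as a condition for joint concavity. Here it is a threshold for learning.

## 2. Model Description

### 2.1 Model and Approximation

In period $t\le T$, the seller sees a feature $z_t\in[0,1]^d$, with $d\ge0$. The feature sequence is arbitrary but fixed in advance. The seller chooses a price $p_t\in[\underline p,\bar p]$ and an order $q_t\in[0,1]$. The unit cost is $c$, where $0<c<\underline p<\bar p\le1$, and the profit is
$$\pi(p,q,D)=p(D\wedge q)-cq .$$
A salvage value is covered by subtracting it from $p$ and $c$. Given the past, demand lies in $[0,1]$ and has an unknown left-continuous quantile function $Q(\cdot\,;p_t,z_t)$.

We separate the price $p$ that is collected from the price $x$ that generates demand. With $U$ uniform on $(0,1)$ and $\beta(p)=1-c/p$, let
$$\Pi(p,q;x,z)=\mathbb E\,\pi\big(p,q,Q(U;x,z)\big),$$
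$$V(p,x;z)=\max_q\Pi(p,q;x,z)=p\int_0^{\beta(p)}Q(u;x,z)\,du. \tag{1}$$
The true value of a price is $f(p;z)=V(p,p;z)$, and $f^*(z)=\max_pf(p;z)$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\big[f^*(z_t)-\Pi(p_t,q_t;p_t,z_t)\big].$$
The seller records $Y_t=D_t$ (*demand data*) or $Y_t=D_t\wedge q_t$ (*sales data*).

Divide $[0,1]^d$ into $\lceil1/\varepsilon\rceil^d$ equal cubes, called cells. Each cell uses only its own records. Let $\ell=(\bar p-\underline p)/M$, and let $\mathcal P$ be the grid from $\underline p$ to $\bar p$ with tick $\delta=\ell2^{-J}$, for an integer $J\ge0$.

**Definition 1 (Nearest-neighbor weight).** For $p\in\mathcal P$, let $\nu(p)$ be the nearest price already charged in the cell, taking the lower one in a tie. The weights $w^i(p)$ are uniform on the cell's records at price $\nu(p)$.

The approximate model is
$$\max_{p\in\mathcal P,\ q\in[0,1]}\ \hat f(p,q),\qquad \hat f(p,q)=\sum_iw^i(p)\,\pi(p,q,Y_i). \tag{2}$$
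Every charged price will carry at least $k$ records. Definition 1 is therefore the $k$-nearest-neighbor weight in price, with all records at the same price included. It is also the weight of a fully grown tree on price with midpoint thresholds.

### 2.2 The Myopic Policy

**Algorithm 1 (run separately in each cell).**

1. Group the visits to the cell into blocks of $k$. Use one decision throughout each block.
2. In the first $M+1$ blocks, charge $\underline p,\underline p+\ell,\dots,\bar p$ and order $1$.
3. Before each later block, solve (2) and implement any solution.

A *gap* is the interval between two consecutive charged prices. The *ceiling* $\bar q_x$ of a charged price $x$ is $1$ under demand data, and is the latest order placed at $x$ under sales data. Let $\tilde\Pi_x(p,q)$ be the average of $\pi(p,q,D)$ over the actual demands that have occurred at $x$, observed or not.

**Lemma 1 (The policy bisects).** Consider a cell after its starting blocks, and suppose that all earlier optimal values of (2) were positive.

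(a) Every gap arises from a starting gap by repeated halving. The left endpoint of a gap longer than $\delta$ has been charged for exactly one block. Moreover, $\hat f(p,q)=\tilde\Pi_{\nu(p)}(p,q)$ whenever $q\le\bar q_{\nu(p)}$.

(b) Suppose that the current optimal value is also positive. Then the next price $p$ is either the midpoint of a gap longer than $\delta$ (a *split*) or an already charged price (a *repeat*). The next order is $\bar q_{\nu(p)}\wedge\hat q$, for some maximizer $\hat q$ of $\tilde\Pi_{\nu(p)}(p,\cdot)$.

Under sales data, orders at a given price can thus only fall, and a new price inherits the ceiling of its lower neighbor.

## 3. Regret Analysis of the Myopic Policy

### 3.1 Preliminaries

Fix $L\ge1$, $\gamma\in(0,1]$ and $\alpha\in[1,2]$.

**Assumption 1 (Law of demand).** $Q$ is nonincreasing in price, and
$$|Q(u;p,z)-Q(u;p',z')|\le L\big(|p-p'|+\|z-z'\|_\infty\big).$$

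The remaining assumptions are imposed for every $z$, at one maximizer $p^*=p^*(z)$ of $f$. We suppress $z$ and write $\beta^*=\beta(p^*)$, $q^*=Q(\beta^*;p^*)$ and $a_0=\max\{\underline p,p^*-\ell\}$. Let
$$g(x)=\Pi\big(x,Q(\beta^*;x);x\big)$$
be the profit at price $x$ when the optimal service level is maintained.

**Assumption 2 (Peak of order $\alpha$).** We have $f^*\ge\gamma$ and $p^*\le\bar p-\gamma$. For $x\in[p^*,p^*+\gamma]$, we have $g(x)\ge f^*-L(x-p^*)^\alpha$.

**Assumption 3 (Halfway condition).** For $a\in[a_0,p^*]$,
$$V\Big(\frac{a+p^*}{2},a\Big)\ge f^*+\gamma(p^*-a).$$

In words, a seller who kept the demand of price $a$ while moving halfway to $p^*$ would beat the optimum. For smooth demand this holds locally, because $V(p,x)\approx f^*+S^*(p-x)$, where $S^*$ denotes expected sales at the optimum. Up to sign, $S^*$ is the price component of the limiting approximate gradient of Liu and Zhang (2023). The condition holds because that gradient does not vanish at the optimum.

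The *lost-sales elasticity* is the price elasticity of the stockout probability at a fixed order. In terms of quantiles, it is
$$\mathcal E(u,p)=\frac{-p\,\partial_pQ(u;p)}{(1-u)\,\partial_uQ(u;p)} .$$

**Assumption 4 (Elasticity; for sales data only).** On the set where $a_0\le p\le p^*$ and $\beta(p)\le u\le\beta^*$, the function $Q$ is continuously differentiable in $(u,p)$, with $\partial_uQ>0$ and $\mathcal E\ge\frac12+\gamma$.

**Proposition 1 (Sufficient conditions).** Let Assumption 1 hold. Suppose that $\underline p<p^*\le\bar p-\gamma_0$ and $f^*\ge\gamma_0>0$ for all $z$. The following statements hold with suitable constants in the assumptions.

(a) If $\partial_pQ$ exists and is $L$-Lipschitz in $p$, then Assumptions 2 and 3 hold with $\alpha=2$ whenever $\ell\le\gamma_0/(8L)$.

(b) Let $D=A(p,z)+\xi$, where $A$ is convex in $p$ and the law of $\xi$ does not depend on $p$. Then Assumptions 2 and 3 hold with $\alpha=2$ and $M=1$. The same is true for $D=A(p,z)\xi$ with $A,\xi\ge0$, provided that $cq^*/S^*\le\underline p-\gamma_0$.

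(c) In the setting of (a), suppose that $Q$ is continuously differentiable in $(u,p)$ with $\partial_uQ>0$. Suppose also that $\mathcal E$ is continuous in $(u,p,z)$ and nondecreasing in $u$. Then Assumption 4 holds for all sufficiently small $\ell$.

The monotonicity in (c) holds for additive noise with an increasing failure rate, and for multiplicative noise with an increasing generalized failure rate.

### 3.2 Regret Upper Bound

Let $\Lambda=3\log T$, and choose
$$\varepsilon=T^{-1/(d+2+1/\alpha)},\qquad k=\lceil\varepsilon^{-1-1/\alpha}\rceil,\qquad \Lambda/\sqrt k\le\delta<2\Lambda/\sqrt k . \tag{3}$$

**Theorem 1 (Regret of the myopic policy).** Suppose that Assumptions 1–3 hold and the seller has demand data, or that Assumptions 1–4 hold and the seller has sales data. Then Algorithm 1 with the parameters (3) satisfies
$$R_T\le C\,T^{\,1-\frac1{d+2+1/\alpha}}\log^5T\qquad\text{for all }T\ge T_0 .$$
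The constants $C$ and $T_0$ depend only on $c,\underline p,\bar p,M,L,\gamma,\alpha$ and $d$.

Optimism alone does not explain this rate. For $d=0$, a block estimates profit to accuracy $k^{-1/2}$. This suggests regret of order $k+T/\sqrt k$, which is at best $T^{2/3}$. Two more facts give $T^{3/5}$ when $\alpha=2$. First, the bisection reaches so many good prices that one of them is never underestimated by more than $\varepsilon$. Second, a price is repeated only while its running average is high, so the cost of all repeats is controlled by a martingale.

For $d=0$ there are at most $T/k\le T\varepsilon$ price changes. A bounded cost per price adjustment therefore does not change the bound.

### 3.3 Regret Lower Bound

Our assumptions restrict the demand class, so known lower bounds do not apply automatically.

**Theorem 2 (Optimality).** Let $c=1/4$, $[\underline p,\bar p]=[1/2,1]$ and $M=1$. For every $d\ge0$ and $\alpha\in[1,2]$, there are constants $L,\gamma,c_0>0$ with the following property. For all large $T$ and every policy with demand data, there are a feature sequence and an instance satisfying Assumptions 1–4 for which
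$$R_T\ge c_0\,T^{\,1-\frac1{d+2+1/\alpha}} .$$
When $\alpha=2$, the instance can be chosen with $\partial_pQ$ being $L$-Lipschitz in $p$.

## 4. Value of the Conditions

The next result shows that the halfway condition, the elasticity condition and long blocks each play a necessary role.

**Theorem 3 (Sharpness).** Let $d=0$ and $M=1$, and let Assumption 1 hold. Suppose that $f$ has a unique maximizer $p^*\in(\underline p,\bar p)$.

(a) Suppose that $V((a+p^*)/2,a)<f^*$ for some $a<p^*$. For every $b>p^*$ close enough to $p^*$, Algorithm 1 with the parameters (3) has regret $\Omega(T)$ on the range $[a,b]$, with either type of data.

(b) Suppose that $Q$ is continuously differentiable near $(\beta^*,p^*)$, with $\partial_uQ>0$ and $\mathcal E(\beta^*,p^*)<1/2$. There are arbitrarily short ranges $[a,b]$, with $a<p^*<b$, on which Algorithm 1 with the parameters (3) and sales data has regret $\Omega(T)$.

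(c) Suppose that $Q(0+;\underline p)=0$ and $f(\bar p)>0$. With demand data, a fixed $k$ and any tick, the regret is $\Omega(T)$.

Consider smooth demand without features and with a unique interior optimum. If $\mathcal E(\beta^*,p^*)>1/2$, Theorem 1 and Proposition 1(a) give regret $\tilde O(T^{3/5})$ on sales data whenever the starting prices are close enough together. If $\mathcal E(\beta^*,p^*)<1/2$, part (b) gives linear regret for some arbitrarily close starting prices.

## 5. Conclusion

The weighted newsvendor model ignores the response of demand between neighboring prices. On a fixed sample, this is an error. When the model is refitted on its own decisions, the same error supplies the exploration needed for minimax optimal regret under our assumptions. If the lost-sales elasticity exceeds $1/2$, it also protects the seller from censoring.

The analysis covers one product, a fixed feature partition and long refitting intervals. It is asymptotic, and we report no numerical experiments. We do not claim optimality on smaller classes such as concave profit, where other policies attain $\tilde O(\sqrt T)$ (Chen et al. 2024). Several products, neighbors defined jointly in price and features, and the boundary case $\mathcal E=1/2$ remain open.

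---

# E-Companion

We use the following elementary facts throughout. The profit $\pi$ is $1$-Lipschitz in $q$ and in $D$, and it takes values in $[-c,1-c]$. Expected sales are at least expected profit. Also, $\beta'(p)\ge c$.

Under a demand distribution function $H$, expected profit is concave in $q$ with right derivative $p(\beta(p)-H(q))$. Hence
$$q\text{ is a maximizer}\iff H(q-)\le\beta(p)\le H(q), \tag{EC.1}$$
$$\Pi\big(p,Q(\beta(p)-s;x);x\big)\ge V(p,x)-s\qquad(0\le s<\beta(p)). \tag{EC.2}$$

## EC.1 Proof of Lemma 1

We argue by induction on blocks. Part (a) holds after the starting blocks. We assume (a) and prove (b).

At a solution with positive value, average sales are positive. For that order, $\hat f$ is strictly increasing in price among the prices with the same neighbor $x=\nu(p)$. So $p$ is the largest such price. If the gap above $x$ is longer than $\delta$, then $p$ is its midpoint. Otherwise $p=x$.

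The claim about the order is immediate for demand data. For sales data, let $H$ be the empirical distribution function of the records at $x$. We show that $H(\bar q_x)>\beta(p)$.

- If $x$ has one block, then $H(\bar q_x)=1$.
- Otherwise $p=x$, and the latest block at $x$ was a repeat. By (EC.1), at least a fraction $\beta(x)$ of the earlier records are at most $\bar q_x$. So are all records of the latest block.

Thus every maximizer of $\hat f(p,\cdot)$ lies in $[0,\bar q_x]$, where $\hat f=\tilde\Pi_x$. A maximizer of the concave function $\tilde\Pi_x(p,\cdot)$ on this interval has the form $\bar q_x\wedge\hat q$. This proves (b).

Gaps are therefore only halved, and a price is repeated only when no gap longer than $\delta$ starts at it. Under sales data, orders at each price are nonincreasing. Hence $Y\wedge q=D\wedge q$ for every record at $x$ and every $q\le\bar q_x$. This restores (a). ∎

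## EC.2 Proof of Proposition 1

Fix $z$. Put
$$S(x)=\mathbb E\,Q(U\wedge\beta^*;x),\qquad G(p,x)=pS(x)-cQ(\beta^*;x).$$
Then $G\le V$ and $g(x)=G(x,x)\le f^*=g(p^*)$. For $x\le p^*$, we have $S(x)\ge S^*\ge\gamma_0$. Write $t=p^*-a$ and $m=p^*-t/2$.

(a) The derivative $g'$ is $4L$-Lipschitz and vanishes at $p^*$. So $g(x)\ge f^*-2L(x-p^*)^2$. For $0\le t\le\gamma_0/(8L)$,
$$V(m,a)\ge g(a)+\tfrac t2S(a)\ge f^*+\tfrac{\gamma_0}4t .$$

(b) Let $\tilde c=c$ in the additive case and $\tilde c=cq^*/S^*$ in the multiplicative case. In both cases $S$ is convex, $\tilde c<\underline p$, and
$$G(p,x)=f^*+S^*(p-p^*)+(p-\tilde c)\big(S(x)-S^*\big).$$
Let $-\lambda\in[-L,0]$ be a subgradient of $S$ at $p^*$. Then
$$G(p,x)\ge f^*+S^*(p-p^*)-\lambda(p-\tilde c)(x-p^*).$$
Take $p=x$. Since $g\le f^*$ on both sides of $p^*$, the linear term must vanish. Hence $S^*=\lambda(p^*-\tilde c)$, which gives $\lambda\ge\gamma_0$ and $g(x)\ge f^*-L(x-p^*)^2$. Taking $(p,x)=(m,a)$ gives
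$$V(m,a)\ge f^*+\tfrac{\lambda}{2}(a-\tilde c)\,t\ge f^*+\tfrac{\gamma_0}{2}(\underline p-\tilde c)\,t .$$

(c) Since $p^*(1-\beta^*)=c$, the equation $g'(p^*)=0$ gives
$$S^*=-p^*\int_0^{\beta^*}\partial_pQ\,du=\int_0^{\beta^*}\mathcal E(u,p^*)(1-u)\,\partial_uQ\,du\le\mathcal E(\beta^*,p^*)\big(S^*-Q(0+;p^*)\big).$$
Hence $\mathcal E(\beta^*,p^*)\ge1$. The function $\mathcal E$ is uniformly continuous on $[\beta(\underline p),\beta(\bar p)]\times[\underline p,\bar p]\times[0,1]^d$. For small $\ell$, it is therefore at least $3/4$ on the set in Assumption 4. ∎

## EC.3 Proof of Theorem 1

We need a consequence of the classical duality for random walks (Feller 1971, Chapter XII).

**Lemma EC.1.** Let $X_1,X_2,\dots$ be i.i.d., with $X_i\le B$ and $\mathbb EX_1>0$. All partial sums are positive with probability at least $\mathbb EX_1/B$.

*Proof.* Let $\sigma_r$ be the probability that the first $r$ partial sums are positive. By time reversal, $\sigma_r$ is also the probability that the walk reaches a strict new maximum at time $r$. Each new maximum exceeds the previous one by at most $B$. So $R\,\mathbb EX_1\le B\sum_{r\le R}\sigma_r$. Divide by $R$ and let $R\to\infty$. ∎

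### Step 1: Setup

Fix a cell with $n$ visits. All unmarked quantities, such as $Q$, $\Pi$, $f^*$ and $p^*$, refer to its center. Define
$$\eta_j=\sqrt{\Lambda/j},\quad \eta=\eta_k,\quad \tau=L\varepsilon,\quad \kappa=c\gamma/4,\quad \rho=16\Lambda^{5/2}\varepsilon^{1/\alpha},$$
$$\theta=f^*-L\rho^\alpha-\varepsilon-2\tau .$$
By (3), $\delta/\eta\ge\sqrt\Lambda$. For large $T$, we have
$$\varepsilon\le\eta,\qquad 2\eta\le\kappa\delta,\qquad 4\delta\le\rho\le\gamma,\qquad\theta\ge\gamma/2 .$$
We may also assume that $|\mathcal P|\le2/\delta\le T$, that $0\le J\le\Lambda$, and that $\beta(p)\pm2\eta\in(0,1)$ for all prices.

Give each $x\in\mathcal P$ an independent sequence $U_{x,1},U_{x,2},\dots$ of independent uniform variables. If $x$ is charged in the cell for the $i$th time in period $t$, let the actual demand be $Q(U_{x,i};x,z_t)$. This produces the correct law. The *reference demands* $D_{x,i}=Q(U_{x,i};x)$ are i.i.d. for each $x$, and they differ from the actual demands by at most $\tau$.

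### Step 2: Two likely events

The empirical distribution function of $j$ i.i.d. variables deviates from the true one by more than $s$, in the supremum norm, with probability at most $2e^{-2js^2}$ (Massart 1990). Let $\mathcal G_1$ be the event that this deviation is at most $\eta_j$ for every $x$ and every run of $j$ consecutive terms among $D_{x,1},\dots,D_{x,T}$. Then $\mathbb P(\mathcal G_1^c)\le2T^{-3}$.

On $\mathcal G_1$, for every such run and every $p$,
$$q\mapsto\frac1j\sum_{i\in\text{run}}\pi(p,q,D_{x,i})-\Pi(p,q;x)\quad\text{vanishes at }0\text{ and is }\eta_j\text{-Lipschitz.} \tag{EC.3}$$

Let $F_x$ be the distribution function of $D_{x,1}$, and let $\hat q$ maximize $\tilde\Pi_x(p,\cdot)$. On $\mathcal G_1$, (EC.1) gives $F_x(\hat q+\tau)\ge\beta(p)-\eta$ and $F_x((\hat q-\tau)-)\le\beta(p)+\eta$. Hence
$$Q(\beta(p)-\eta;x)-\tau\le\hat q\le Q(\beta(p)+2\eta;x)+\tau . \tag{EC.4}$$

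Let $\mathcal C=\mathcal P\cap[p^*+\delta,p^*+\rho]$, so that $|\mathcal C|\ge\rho/(2\delta)$. Call $x\in\mathcal C$ *lucky* if
$$\frac1{rk}\sum_{i\le rk}\pi\big(x,Q(\beta^*;x),D_{x,i}\big)\ge g(x)-\varepsilon\qquad\text{for all }r\ge1 .$$
Let $Z_r$ be the centered sum of these profits over the $r$th group of $k$ terms, and put $X_r=k\varepsilon+\min\{Z_r,k\eta\}$. Then
$$X_r\le2k\eta,\qquad \mathbb EX_r\ge k\varepsilon-2kT^{-6}\ge k\varepsilon/2 .$$
By Lemma EC.1, each $x\in\mathcal C$ is lucky with probability at least $\varepsilon/(4\eta)$. These events are independent, and
$$\frac{\rho}{2\delta}\cdot\frac{\varepsilon}{4\eta}\ge\frac{\rho\varepsilon k}{16\Lambda^{3/2}}\ge\Lambda .$$
So the event $\mathcal G_2$ that a lucky price exists has probability at least $1-T^{-3}$. We work on $\mathcal G=\mathcal G_1\cap\mathcal G_2$ until expectations are taken.

### Step 3: Optimism of the split points

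We define a comparison order $\chi(a)=Q(u(a);a)$ for $a\ge a_0$, where
$$u(a)=\begin{cases}\beta\big(\frac{a+p^*}2\big)-2\kappa(p^*-a),&a\le p^*,\\[2pt] \beta^*,&a\ge p^*.\end{cases}$$
For $a\le p^*$, the bound $\beta'\ge c\ge4\kappa$ gives $\beta(a)\le u(a)\le\beta^*$.

Call a gap $[a,b]$ *critical* if $a\le p^*+\rho$ and $b>p^*$. Every critical gap has $a\ge a_0$. We claim that its midpoint $\mu$ satisfies
$$\Pi(\mu,\chi(a);a)\ge f^*-L\rho^\alpha+\kappa(b-a),\qquad \beta(\mu)\ge u(a)+\kappa(b-a). \tag{EC.5}$$

Suppose first that $a\le p^*$, and put $m=(a+p^*)/2$. By (EC.2) and Assumption 3,
$$\Pi(m,\chi(a);a)\ge f^*+\tfrac\gamma2(p^*-a).$$
Expected sales at this order are therefore at least $\gamma$. Moving from $m$ to $\mu=m+(b-p^*)/2$ adds at least $\gamma(b-p^*)/2$ to the profit and at least $c(b-p^*)/2$ to $\beta$. Both inequalities follow.

If $a>p^*$, then $\Pi(a,\chi(a);a)=g(a)\ge f^*-L\rho^\alpha\ge\gamma/2$. Moving from $a$ to $\mu$ adds at least $\gamma(b-a)/4$ to the profit. Also $\beta(\mu)\ge\beta^*+c(b-a)/2$. This proves (EC.5).

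Under Assumption 4, the function $\chi$ is nonincreasing. Above $p^*$, this is the law of demand. Below $p^*$, we have $1-u(a)\ge c/m$ and $u'(a)=c/(2m^2)+2\kappa$. So
$$\frac{a\,u'(a)}{1-u(a)}\le\frac a{2m}+\frac{2\kappa}{c}\le\frac12+\frac\gamma2\le\mathcal E(u(a),a).$$
This inequality says that $\chi'(a)=\partial_pQ+u'(a)\,\partial_uQ\le0$.

### Step 4: The optimal value of (2) never falls below $\theta$

We prove this by induction on blocks, together with the invariant
$$\bar q_x\ge\chi(x)-\tau . \tag{EC.6}$$
The invariant is asserted for every left endpoint $x$ of a critical gap longer than $\delta$, and for every charged $x\in\mathcal C$. It is trivial under demand data. Under sales data, it holds after the starting blocks. Since $\theta>0$, the induction hypothesis makes Lemma 1 available.

Assume (EC.6), and let $x^\circ$ be lucky.

- If $x^\circ$ has been charged, evaluate (2) at the price $x^\circ$ and the order $\chi(x^\circ)\wedge\bar q_{x^\circ}$. By Lemma 1(a), the value is at least $g(x^\circ)-\varepsilon-2\tau\ge\theta$.
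- Otherwise $x^\circ$ lies inside a critical gap $[a,b]$ longer than $\delta$. Evaluate (2) at its midpoint and the order $\chi(a)\wedge\bar q_a$. By (EC.3) and (EC.5), the value is at least $f^*-L\rho^\alpha+\kappa(b-a)-\eta-2\tau\ge\theta$.

It remains to check that the next block preserves (EC.6) under sales data.

A split creates a new price covered by the invariant only if the split gap $[a,b]$ is critical. In that case, (EC.4) and (EC.5) give $\hat q\ge\chi(a)-\tau$. By Lemma 1(b) and the monotonicity of $\chi$, the ceiling at the midpoint $\mu$ is
$$\bar q_a\wedge\hat q\ge\chi(a)-\tau\ge\chi(\mu)-\tau .$$

The left endpoint of a gap longer than $\delta$ is not repeated. At a repeat of $x\in\mathcal C$, we have $\beta(x)-\eta\ge\beta^*+c\delta-\eta\ge\beta^*$. So (EC.4) gives $\hat q\ge\chi(x)-\tau$. This completes the induction.

### Step 5: The cost of splits

Suppose that $[a,b]$ is split at $\mu$ with order $q$. By Step 4, (EC.3) and Assumption 1,
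$$\Pi(\mu,q;\mu)\ge\theta-\tau-\eta-L(b-a)\ge\theta-\tau-(L+1)(b-a).$$
Each gap is split at most once. There are at most $J$ generations of split gaps, each of total length at most $1$. Therefore
$$\sum_{\text{split blocks}}k\big(\theta-\tau-\Pi(\mu,q;\mu)\big)\le(L+1)kJ . \tag{EC.7}$$

### Step 6: The cost of repeats

Let $\omega_x=Q(\beta(x)+2\eta;x)-Q(\beta(x)-\eta;x)$. A single $\omega_x$ may be large, but the sum over the grid is bounded. To see this, put $o(x)=Q(\beta(x);x)$. Since $2\eta\le c\delta$, every interior grid price satisfies
$$\omega_x\le o(x+\delta)-o(x-\delta)+2L\delta .$$
Telescoping and adding the two endpoints gives
$$\sum_{x\in\mathcal P}\omega_x\le4+2L . \tag{EC.8}$$

Suppose that $x$ is charged in $r\ge2$ complete blocks, with orders $q_1,\dots,q_r$. By Lemma 1(b), $q_{i+1}=\hat q_i$ under demand data, and $q_{i+1}=\min\{q_1,\hat q_1,\dots,\hat q_i\}$ under sales data. Here each $\hat q_i$ satisfies (EC.4) with $p=x$. In both cases, $q_2,\dots,q_r$ lie in an interval of length $\omega_x+2\tau$.

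Write $\phi(q)=\Pi(x,q;x)$. Let $E_i(q)$ be the function in (EC.3) for $p=x$ and the first $ik$ reference demands.

When $q_{i+1}$ was chosen, it maximized $\tilde\Pi_x(x,\cdot)$ on an interval containing $q_r$. Thus
$$\phi(q_{i+1})+E_i(q_{i+1})\ge\phi(q_r)+E_i(q_r)-2\tau .$$
By (EC.3), it follows that
$$\phi(q_{i+1})\ge\phi(q_r)-\eta_{ik}\omega_x-4\tau\qquad(1\le i<r).$$
When $q_r$ was chosen, the model value was at least $\theta$. So
$$\phi(q_r)\ge\theta-\tau-E_{r-1}(q_r)\ge\theta-3\tau-E_{r-1}(q_2)-\eta_{(r-1)k}\,\omega_x .$$
Combine the last two bounds and use $\sum_{i<r}k\eta_{ik}\le2\sqrt{\Lambda n}$. This gives
$$\sum_{i=2}^rk\big(\theta-7\tau-\phi(q_i)\big)\le(r-1)k\,E_{r-1}(q_2)+4\omega_x\sqrt{\Lambda n}.$$

Let $W_{x,i}$ be the sum of $\pi(x,q_2,D)-\phi(q_2)$ over the reference demands of the $i$th block at $x$. By (EC.3), $|W_{x,i}|\le k\eta$. Hence
$$(r-1)k\,E_{r-1}(q_2)=\sum_{i=1}^{r-1}W_{x,i}\le\sum_{i=2}^rW_{x,i}+2k\eta .$$

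Let $\mathcal M$ be the sum of $W_{x,i}$ over all prices and all complete blocks with $i\ge2$. This variable is defined on the whole probability space. At the start of such a block, $x$ and $q_2$ are known and the block's uniform variables are unused. So $\mathcal M$ is a sum of martingale differences, with $\mathbb E\mathcal M=0$ and $|\mathcal M|\le n$.

Sum over $x$, using (EC.8) and $2k\eta|\mathcal P|\le4k$. On $\mathcal G$, we obtain
$$\sum_{\text{repeat blocks}}k\big(\theta-7\tau-\Pi(x,q;x)\big)\le\mathcal M+4k+4(4+2L)\sqrt{\Lambda n}. \tag{EC.9}$$

### Step 7: Summation

The starting blocks and a final incomplete block cost at most $(M+2)k$. Replacing the actual features by the cell center changes the regret by at most $2\tau n$. The event $\mathcal G^c$, including its effect on the expectation of $\mathcal M$, contributes at most $2n\,\mathbb P(\mathcal G^c)\le6nT^{-3}$.

Since $f^*-\theta=O(\Lambda^5\varepsilon)$, the bounds (EC.7) and (EC.9) show that the expected regret in the cell is
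$$O\big(n\varepsilon\Lambda^5+k\Lambda+\sqrt{\Lambda n}\big).$$
There are $N=\lceil1/\varepsilon\rceil^d$ cells, and $T\varepsilon=\varepsilon^{-d-1-1/\alpha}$. Hence $Nk=O(T\varepsilon)$ and $\sum\sqrt n\le\sqrt{NT}=O(T\varepsilon)$. The total regret is $O(T\varepsilon\Lambda^5)$. ∎

## EC.4 Proof of Theorem 2

We use the hidden-bump method (see Kleinberg 2004), perturbing only the lower half of the demand distribution. Take $\varepsilon$ and the cells as in Section 2 and (3). In this proof, $C$ denotes constants independent of $T$ and of the small parameter $\sigma>0$.

**Construction.** Partition $[5/8,7/8]$ into $K=\lfloor\varepsilon^{-1/\alpha}\rfloor$ intervals $I_j$, with centers $x_j$ and length $w=1/(4K)$. Assign an index $j$ to each cell.

Let $\zeta(z)$ be the sup-norm distance from $z$ to the boundary of its cell. For $d=0$, let $\zeta=\varepsilon$. In a cell with index $j$, put
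$$h(x,z)=\sigma\zeta(z)\Big(1-\frac{4(x-x_j)^2}{w^2}\Big)_+^2 .$$
Fix a smooth function $\psi\ge0$ with integral $1$ and compact support in $(0,1/2)$. Define
$$Q(u;x,z)=B(x)\,u+\frac{h(x,z)}{x}\,\psi(u),\qquad B(x)=\frac{x}{8(x-c)^2}\in\Big[\frac29,1\Big].$$

**Assumption 1.** We have $w\ge\varepsilon^{1/\alpha}/4\ge\varepsilon/4$, and $h$ vanishes on cell boundaries. So $h$ is $C\sigma$-Lipschitz. Also, $B'$ is negative and bounded away from zero, and $\psi(u)\le Cu$. For small $\sigma$, the function $Q$ is therefore increasing in $u$, nonincreasing in $x$, and Lipschitz. When $\alpha=2$, we have $\varepsilon/w^2\le16$, so $\partial_xQ$ is Lipschitz as well.

**Assumption 2.** Since $\beta(x)\ge1/2$, formula (1) gives $f(x;z)=1/16+h(x,z)$. We may thus take $p^*=x_j$. A direct calculation gives
$$g(x)=f(x)-\tfrac12xB(x)\big(\beta(x)-\beta^*\big)^2 .$$
Moreover,
$$f^*-f(x)\le\sigma\varepsilon\min\Big\{1,\frac{8(x-x_j)^2}{w^2}\Big\}\le C\sigma|x-x_j|^\alpha .$$
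Assumption 2 follows.

**Assumption 3.** Take $\sigma$ small enough that $h$ is $(1/64)$-Lipschitz in $x$. With $t=p^*-a$, formula (1) gives
$$V(a+t/2,a)\ge(1+t/2)f(a)\ge f^*-\frac t{64}+\frac t{32}.$$

**Assumption 4.** For $u\ge1/2$,
$$\mathcal E(u,x)=\frac{x+c}{x-c}\cdot\frac u{1-u}\ge\frac53 .$$

**Information bound.** Let the features cycle through the cell centers, and draw the indices independently and uniformly. Each cell has $n\le4K\varepsilon^{-2}$ visits. At a center, $\varepsilon/4\le\zeta\le\varepsilon$.

Without a bump, demand is uniform on $[0,B(x)]$. With a bump, it has the same support, and its density relative to that uniform law is $1+O(h)$. The divergence between the two laws is therefore at most $C\sigma^2\varepsilon^2$, and it is zero for $x\notin I_j$.

Fix a cell and the indices of all other cells. Let $N_j$ count the visits to this cell with price in $I_j$. Write $\mathbb E_j$ for expectation when its index is $j$, and $\mathbb E_0$ for expectation when its bump is removed. The chain rule and Pinsker's inequality give
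$$\mathbb E_jN_j\le\mathbb E_0N_j+n\sqrt{C\sigma^2\varepsilon^2\,\mathbb E_0N_j}.$$
Averaging over $j$ yields
$$\frac1K\sum_j\mathbb E_jN_j\le\frac nK+n\sqrt{\frac{C\sigma^2\varepsilon^2n}{K}}\le\frac n2$$
for small $\sigma$ and large $T$. Every visit with a price outside $I_j$ loses at least $\sigma\varepsilon/4$. Summing over cells, the average regret over the instances is at least $\sigma T\varepsilon/8$. ∎

## EC.5 Proof of Theorem 3

Uniqueness of $p^*$ implies $f^*>0$. For (a) and (b), we work on $\mathcal G_1$, where (EC.3) and (EC.4) hold with $\tau=0$.

Both parts use the following observation about a range $[a,b]$ with $f(b)>0$. For large $T$, the ceiling at $b$ stays at least $Q(\beta(b)-\eta;b)$, and the model value at $b$ stays at least $f(b)-2\eta>0$. Indeed, the first statement implies the second by (EC.2) and (EC.3). The second preserves the first, by Lemma 1 and (EC.4).

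(a) By continuity and uniqueness, for $b$ slightly above $p^*$,
$$V\Big(\frac{a+b}2,a\Big)<f(b)<f^* .$$
While only $a$ and $b$ have been charged, every price with neighbor $a$ has model value at most $V((a+b)/2,a)+\eta$. For large $T$, this is less than $f(b)-2\eta$. So every block after the starting blocks charges $b$, and the loss per period is at least $f^*-f(b)$.

(b) The derivative of $a\mapsto Q(\beta((a+p^*)/2);a)$ at $a=p^*$ equals
$$\frac{(1-\beta^*)\,\partial_uQ(\beta^*;p^*)}{p^*}\Big(\frac12-\mathcal E(\beta^*,p^*)\Big)>0 .$$
Choose $a$ slightly below $p^*$. Then choose $b$ slightly above $p^*$, so that $f(b)>0$ and the midpoint $\mu=(a+b)/2$ satisfies
$$\mu<p^*,\qquad Q(\beta(\mu);a)<q^* .$$

By (EC.4) and continuity, there is a constant $s>0$ such that, for large $T$, the first order at $\mu$ is at most $q^*-s$. Any price in $(\mu,b)$ arises by splitting a gap whose left endpoint lies in $[\mu,b)$. By Lemma 1(b), all orders at prices in $[\mu,b)$ are therefore at most $q^*-s$.

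Every decision is thus at distance at least $\min\{s,\,p^*-\mu,\,b-p^*\}$ from $(p^*,q^*)$. This pair is the unique maximizer of the continuous function $\Pi(p,q;p)$, because $Q$ is continuous at $(\beta^*,p^*)$. By compactness, every period loses a positive constant.

(c) With positive probability, all $k$ demands in the starting block at $\underline p$ are at most $f(\bar p)/2$. Every price that uses these records then has model value at most $f(\bar p)/2$.

Independently, Lemma EC.1 applies to the profits at $\bar p$ under the optimal order for that price. With probability at least $f(\bar p)/2$, all their running averages exceed $f(\bar p)/2$.

When both events occur, the policy charges $\bar p$ forever. Their joint probability does not depend on $T$, and $f(\bar p)<f^*$. ∎
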